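# Tight Generalization Bounds for Summary Reports Optimization in the Attribution Reporting API

Claude

*Autonomous unpublished manuscript*

## Abstract

Summary reports in the Privacy Sandbox Attribution Reporting API release ad conversion aggregates with differential privacy. Their accuracy depends on a count limit, a clipping threshold for each query, and a division of the contribution budget among the queries. Aksu et al. (2023) tune these parameters on historical data. They prove that tuning is consistent for one query and one conversion per impression, under moment assumptions, and they leave open both the rate of convergence and the case of multiple queries.

We resolve both questions, with no assumption on the distribution of a data slice. From $m$ historical slices, a polynomial-time algorithm learns all the parameters with excess error $O((1+\sigma)\sqrt{\log(1/\zeta)/m})$, with probability $1-\zeta$. Here $\sigma$ is the noise level of the optimal parameters. The bound is independent of the number of queries and of the number of conversions per impression, and it is minimax optimal for every number of queries from two upward. In the original single-query setting, the optimal excess squared error is of order $(1+\sigma^2)\log(1/\zeta)/m$.

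## 1 Introduction

Advertisers judge a campaign by the conversions attributed to its ads. The Attribution Reporting API (ARA) was designed to provide such measurements without cross-site tracking. Its *summary reports* bound the total contribution of each impression and add noise to the aggregates, which gives differential privacy (DP) [6]. The ad-tech decides how many conversions to keep per impression, where to clip each value, and how to share the contribution budget among its queries.

Aksu et al. [1] make these decisions by minimizing the thresholded root mean squared relative error (RMSRE) on historical data. Their generalization theorem [1, Section 6] assumes a single query and one conversion per impression. It also assumes that slice sizes have a finite fourth moment, and that conversion values are i.i.d. with a finite second moment. It concludes that, for every accuracy and confidence, *some* number of historical slices suffices. The authors ask for an explicit rate and for a bound that covers the budget allocation.

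Two obstacles arise. With several queries the objective is non-convex. The loss is also unbounded, since noise that is harmless on a large slice can swamp a small one, and small slices may be missing from the historical data. The question we answer is: *How much historical data is necessary and sufficient to tune all the parameters of a summary report?*

### 1.1 Summary of Contributions

Let $d$ be the number of queries besides the count. Let $\rho(\theta)$ be the RMSRE of parameters $\theta$ on fresh data. Let $\sigma(\theta)$ be their *noise level*, essentially the largest ratio of a noise standard deviation to the corresponding threshold of the error metric. Section 3 has the definitions.

- **The full model.** For arbitrary independent slices, a polynomial-time algorithm returns $\hat\theta$ such that, with probability $1-\zeta$,
$$\rho(\hat\theta)\le \inf_\theta\Big\{\rho(\theta)+O\Big((1+\sigma(\theta))\sqrt{\log(2/\zeta)/m}\Big)\Big\}.$$
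The constant is absolute (Theorem 5.4). We also give an explicit rate for the unmodified procedure of [1] (Theorem 5.5).
- **A fast rate for one query.** In the setting of [1], the excess squared error is $O((1+\sigma^2)\log(2/\zeta)/m)$, with explicit constants and no moment assumptions (Theorem 5.6).
- **Matching lower bounds.** For $\sigma\ge1$, both rates are optimal in $m$, $\zeta$ and $\sigma$ simultaneously (Theorem 6.1). Thus a second query slows the rate for the squared error from $1/m$ to $1/\sqrt m$, and further queries cost only a constant factor.
- **The $\ell_1$ encoder.** The error of the alternative encoder of [1] is not analyzed there. We show that its objective is jointly convex, which gives a rate of $\tilde O(d/m)$ at a fixed count limit and noise level (Theorem 5.7).

### 1.2 Overview of the Rest of the Paper

Section 2 collects probabilistic tools, and Section 3 describes the model. Section 4 gives the algorithm. We prove the upper bounds in Section 5 and the lower bounds in Section 6. Sections 7 and 8 discuss related work and open questions.

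## 2 Preliminaries

The symbols $c,c_0,c_1,c_2$ denote absolute constants, and $\|\cdot\|$ is the Euclidean norm. In the first two lemmas, $\hat X$ is the average of independent random variables $X_1,\dots,X_m$.

**Lemma 2.1** (cf. [18]). *Suppose that $X_j\in[0,1]$, and let $\Delta=|\hat X^{1/2}-(\mathbb E\hat X)^{1/2}|$. Then $\Pr[\Delta\ge y]\le 2e^{-my^2}$ for $y\ge0$, and $\mathbb E e^{m\Delta^2/2}\le3$.*

*Proof.* Let $p=\mathbb E\hat X$. Hoeffding [8, Theorem 1] bounds the probability that $\hat X$ lies at or beyond $a$, on either side of $p$, by $e^{-m\,\mathrm{kl}(a\|p)}$. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(a\|p)\ge(\sqrt a-\sqrt p)^2$. This gives the tail bound, and integrating it gives the second claim. ∎

**Lemma 2.2** (Bernstein; see [4]). *If $|X_j|\le M$ and $\frac1m\sum_j\mathbb EX_j^2\le v$, then for $y>0$,*
$$\Pr[\hat X\le\mathbb E\hat X-y]\le\exp\Big(-\frac{my^2}{2v+4My/3}\Big).$$

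**Lemma 2.3** (Dudley; [21, Theorem 8.1.6]). *Let $0\in T\subset\mathbb R^m$, let $\mathcal N(T,\delta)$ be the Euclidean covering number, and let $\xi$ be uniform on $\{\pm1\}^m$. For $y\ge0$, with probability at least $1-2e^{-y^2}$,*
$$\sup_{g\in T}\langle\xi,g\rangle\le c\Big(\int_0^\infty\sqrt{\ln\mathcal N(T,\delta)}\,d\delta+y\operatorname{diam}T\Big).$$

**Lemma 2.4** (Bretagnolle–Huber; [12, Theorem 14.2]). *For distributions $P,P'$ and any event $E$, we have $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.*

## 3 Background and Setup

### 3.1 ARA Summary Reports

A *slice* $D$ is a finite, possibly empty, collection of conversion records. A record $z$ has query values $q_1(z),\dots,q_d(z)\ge0$ and a rank $\mathrm{rk}(z)\in\{1,2,\dots\}$, its position among the conversions of its impression. The count query is $q_0\equiv1$. The goal is to estimate $V_\ell(D)=\sum_{z\in D}q_\ell(z)$ for $0\le\ell\le d$.

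The parameters are $\theta=(C,(t_\ell,\alpha_\ell)_{\ell\in[d]})$. They consist of an integer count limit $C\ge1$, clipping thresholds $t_\ell\ge0$, and budget fractions $\alpha_\ell\ge0$ with $\sum_\ell\alpha_\ell\le1$. Unused budget can be given to any query without harm. We require $t_\ell=0$ when $\alpha_\ell=0$, read $0/0$ as $0$, and put $t_0=1$.

The $\varepsilon$-DP estimate of $V_\ell(D)$ in [1] has mean $\sum_{\mathrm{rk}(z)\le C}\min\{q_\ell(z),t_\ell\}$. Like the optimization procedure and the generalization theorem of [1], we work under [1, Relaxation 4.5], which neglects integer rounding. The variance is then $2C^2t_\ell^2/(\alpha_\ell\varepsilon)^2$ for $\ell\ge1$, and $2(d+1)C^2/\varepsilon^2$ for the count.

### 3.2 Error Metric

Fix $\tau_0,\dots,\tau_d>0$. Errors are measured relative to $\pi_\ell(D)=\max\{\tau_\ell,V_\ell(D)\}$. Define the relative bias and the weight by
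$$b_\ell(D;C,t)=\frac{V_\ell(D)-\sum_{\mathrm{rk}(z)\le C}\min\{q_\ell(z),t\}}{\pi_\ell(D)}\in[0,1],\qquad w_\ell(D)=\frac{\tau_\ell^2}{\pi_\ell(D)^2}\in(0,1].$$
The noise levels do not depend on the data. They are
$$\sigma_0=\frac{\sqrt2\,C}{\varepsilon\tau_0},\qquad \sigma_\ell=\frac{\sqrt2\,Ct_\ell}{\alpha_\ell\varepsilon\tau_\ell}\quad(\ell\ge1),\qquad\sigma(\theta)=\max_{0\le\ell\le d}\sigma_\ell.$$
Put $a_0=1$ and $a_\ell=1/(d+1)$ for $\ell\ge1$. The squared RMSRE on $D$ is
$$R_D(\theta)=B_D(\theta)+\sum_{\ell=0}^d a_\ell\sigma_\ell^2w_\ell(D),\qquad B_D(\theta)=\frac1{d+1}\sum_{\ell=0}^d b_\ell(D;C,t_\ell)^2.$$

### 3.3 Learning from Historical Data

The historical slices $D_1,\dots,D_m$ are independent and, as in [1], public. Unless stated otherwise, they need not be identically distributed. Write $\hat{\mathbb E}f=\frac1m\sum_jf(D_j)$ and $\bar{\mathbb E}f=\mathbb E[\hat{\mathbb E}f]$. We use hats and bars in the same way for $B$ and $w_\ell$. Let
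$$\hat R=\hat{\mathbb E}R_D,\qquad R=\bar{\mathbb E}R_D,\qquad\hat\rho=\hat R^{1/2},\qquad\rho=R^{1/2}.$$
Thus $R$ is the expected squared RMSRE on a fresh copy of the dataset.

Both $R$ and $\hat R$ are lower semicontinuous with compact sublevel sets, so they have minimizers. Let $\theta^*$ minimize $R$, and let $\rho^*=\rho(\theta^*)$. Taking $C=1$ and all $t_\ell=0$ shows that $(\rho^*)^2\le1+2/(\varepsilon\tau_0)^2$. The procedure of [1, Algorithm 5] is empirical risk minimization (ERM): it minimizes $\hat R$.

Finally, let $\kappa=\max_{0\le\ell\le d}1/\bar w_\ell$. This is finite for *every* distribution. By Jensen's inequality,
$$1/\bar w_\ell\le(1+\bar{\mathbb E}V_\ell/\tau_\ell)^2.\tag{1}$$

**Observation 3.1.** *We have $\sigma(\theta^*)\le\sqrt\kappa\max\{1,\rho^*\}$. The same holds for a minimizer of $\hat R$, with $\hat w_\ell$ and $\hat\rho$ in place of $\bar w_\ell$ and $\rho$.*

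*Proof.* For $\ell\ge1$, setting $t_\ell=0$ makes $\bar{\mathbb E}b_\ell^2+\sigma_\ell^2\bar w_\ell$ at most $1$. Optimality therefore forces $\sigma_\ell^2\bar w_\ell\le1$. Also $\sigma_0^2\bar w_0\le R(\theta^*)$. The empirical case is identical. ∎

In particular, $\sigma(\theta^*)$ hides no dependence on $d$.

## 4 Contribution Budgeting Algorithm

Fix $\zeta\in(0,1)$, and let
$$L=\ln(12/\zeta),\qquad\lambda=2\sqrt{L/m},\qquad J(\theta)=\hat\rho(\theta)+\lambda\sigma(\theta).$$
The penalty in $J$ guards against small slices that the sample has missed. Although $J$ is non-convex, a knapsack computation minimizes it to the accuracy we need.

**Algorithm 1** (PenalizedBudgeting). Let $K=d+\lceil d/\lambda\rceil$.

1. Enumerate each $C$ that is $1$ or a rank occurring in the sample. For each, enumerate the caps $s\in\{\sigma_0,\sigma_0+1,\dots,\sigma_0+\lceil1/\lambda\rceil\}$.
2. For each $\ell\in[d]$ and $i\in\{0,\dots,K\}$, set $\alpha_\ell=i/K$. Compute the minimum $e_\ell(i)$ of $\hat{\mathbb E}b_\ell^2+\sigma_\ell^2\hat w_\ell$ over thresholds $t_\ell$ with $\sigma_\ell\le s$.
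3. Minimize $\sum_\ell e_\ell(i_\ell)$ subject to $\sum_\ell i_\ell\le K$ by dynamic programming. This gives one candidate for the pair $(C,s)$.
4. Return the candidate $\hat\theta$ with the smallest $J$.

**Theorem 4.1.** *On a sample with $n$ records, Algorithm 1 uses $\mathrm{poly}(n,m,d)$ arithmetic operations, and $J(\hat\theta)\le\inf_\theta J(\theta)+2\lambda$.*

*Proof.* Step 2 minimizes a convex piecewise quadratic function with at most $n+1$ pieces. Step 3 takes $O(dK^2)$ operations. Since $1/\lambda\le\sqrt m$, the running time follows.

Fix $\theta$. Lowering $C$ to the nearest enumerated value preserves the empirical biases and increases no noise level. If $\sigma(\theta)>\sigma_0+1/\lambda$, then setting $t_1=\dots=t_d=0$ raises $\hat\rho$ by at most $1$ and lowers the penalty by more than $1$. We may therefore assume that $C$ is enumerated, together with a cap $s\in[\sigma(\theta),\sigma(\theta)+1]$.

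Let $\delta=d/K\le\lambda$. Define $\theta'$ by $\alpha_\ell'=\lceil(K-d)\alpha_\ell\rceil/K$ and $t'_\ell=(1-\delta)t_\ell$. Then $\sum_\ell\alpha'_\ell\le1$ and $\alpha'_\ell\ge(1-\delta)\alpha_\ell$, so no noise level increases. Since $\min\{q,(1-\delta)t\}\ge\min\{q,t\}-\delta q$, each relative bias increases by at most $\delta$. Hence $\hat\rho(\theta')\le\hat\rho(\theta)+\lambda$.

The candidate for $(C,s)$ has empirical error at most $\hat\rho(\theta')$ and noise level at most $\sigma(\theta)+1$. Its penalized value is thus at most $J(\theta)+2\lambda$. ∎

## 5 Generalization Bounds

### 5.1 Multiple Queries

We control bias and variance separately. In both cases we prove an exponential moment bound for one query and then average over queries by Jensen's inequality. This avoids a union bound over queries, and it does not require them to be independent.

**Bias term.** The key point is that the dependence of the bias on $(C,t)$ is controlled by two monotone one-parameter families.

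**Lemma 5.1.** *For each $\eta\in(0,1]$, with probability at least $1-\zeta/4$, every $\theta$ satisfies*
$$\bar B(\theta)\le(1+\eta)\hat B(\theta)+c_1\lambda^2/\eta.$$

*Proof.* Fix a query and drop its index. For $x=(C,t)$, let $b_x(D)=b(D;C,t)$ and $g_x=b_x^2$. By continuity in $t$, the suprema below can be taken over a countable set.

*Step 1: covering.* Condition on the slices, and view functions of a slice as vectors in $\mathbb R^m$. Define
$$u_C(D)=\frac1{\pi(D)}\sum_{\mathrm{rk}(z)>C}q(z),\qquad v_t(D)=\frac1{\pi(D)}\sum_{z\in D}(q(z)-t)_+.$$
A record contributes $q(z)$ to $\pi b_x$ if its rank exceeds $C$, and $(q(z)-t)_+$ otherwise. Therefore, coordinatewise,
$$b_x\ge\max\{u_C,v_t\},\qquad|b_x-b_{x'}|\le|u_C-u_{C'}|+|v_t-v_{t'}|.$$
The vectors $u_C$ are nonnegative and nonincreasing in $C$, and $(y-y')^2\le y^2-y'^2$ whenever $y\ge y'\ge0$. Hence $\|u_C-u_{C'}\|^2\le\big|\|u_C\|^2-\|u_{C'}\|^2\big|$, and likewise for $v_t$.

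Put $\phi(x)=(\|u_C\|^2,\|v_t\|^2)$ and $G_x=\sum_jg_x(D_j)$. We obtain
$$\phi(x)\in[0,G_x]^2,\qquad\|g_x-g_{x'}\|^2\le4\|b_x-b_{x'}\|^2\le8\|\phi(x)-\phi(x')\|_1.$$
For $h>0$, let $T_h=\{g_x:G_x\le h\}\cup\{0\}$. This set lies in the ball of radius $\sqrt h$ about $0$, because $\|g_x\|^2\le G_x$. Cutting $[0,h]^2$ into squares of side $\delta^2/16$ gives $\mathcal N(T_h,\delta)\le1+\lceil16h/\delta^2\rceil^2$. The entropy integral is thus $O(\sqrt h)$, and Lemma 2.3 gives
$$\Pr_\xi\Big[\sup_{g\in T_h}\langle\xi,g\rangle>c_0\sqrt h\,(1+y)\Big]\le2e^{-y^2}.\tag{2}$$

*Step 2: peeling.* For $\beta>0$, let $Y=\sup_x(\langle\xi,g_x\rangle-\beta G_x)$ and $W=\beta Y/(16c_0^2)$. Fix $s\ge1$, and let $h_k=16c_0^22^ks/\beta^2$ for $k\ge0$.

If $W>s$, then some $x$ has $\langle\xi,g_x\rangle>\beta h_0+\beta G_x$. For the least $k$ with $G_x\le h_k$, this gives
$$\langle\xi,g_x\rangle>\beta h_k/2\ge c_0\sqrt{h_k}\,\big(1+\sqrt{2^ks}\big).$$
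By (2), $\Pr[W>s]\le\sum_k2e^{-2^ks}\le4e^{-s}$. The bound $4e^{-s}$ is trivial for $s<1$. Integrating it yields
$$\mathbb E_\xi\exp\big(\beta Y/(48c_0^2)\big)\le3.\tag{3}$$

*Step 3: symmetrization.* Let $Z=\sup_x(\bar{\mathbb E}g_x-(1+\eta)\hat{\mathbb E}g_x)$ and $\beta=\eta/(2+\eta)$. Introduce an independent copy $D'_1,\dots,D'_m$ of the sample, and use the identity
$$g'-(1+\eta)g=(1+\eta/2)\big[(g'-g)-\beta(g'+g)\big].$$
Swapping $D_j$ with $D_j'$ preserves the joint law. It negates $g_x(D_j')-g_x(D_j)$ and fixes $g_x(D'_j)+g_x(D_j)$. So, for $s>0$, Jensen's inequality, random swaps and Cauchy–Schwarz give
$$\mathbb Ee^{smZ}\le\mathbb Ee^{s(1+\eta/2)(Y_1+Y_2)}\le\mathbb Ee^{s(2+\eta)Y}.$$
Here $Y_1$ and $Y_2$ are the suprema of Step 2 for the two samples, with opposite signs $\xi$. By (3), the right side is at most $3$ whenever $s\le\eta/(48c_0^2(2+\eta)^2)$. Thus $\mathbb Ee^{\eta mZ/c_1}\le3$ with $c_1=432c_0^2$.

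*Step 4: averaging.* For every $\theta$, the difference $\bar B(\theta)-(1+\eta)\hat B(\theta)$ is at most the average of the $d+1$ variables $Z$. By Jensen's inequality, this average obeys the same moment bound. By Markov's inequality, it exceeds $c_1L/(\eta m)$ with probability at most $3e^{-L}=\zeta/4$. ∎

**Variance term.** Let $\hat N(\theta)=(\sigma_\ell\sqrt{a_\ell\hat w_\ell})_{\ell=0}^d$, and define $\bar N(\theta)$ analogously. Then $\hat R=\hat B+\|\hat N\|^2$ and $R=\bar B+\|\bar N\|^2$.

**Lemma 5.2.** *With probability at least $1-\zeta/4$, every $\theta$ satisfies $\|\hat N(\theta)-\bar N(\theta)\|\le\lambda\sigma(\theta)$.*

*Proof.* Let $\Delta_\ell=|\sqrt{\hat w_\ell}-\sqrt{\bar w_\ell}|$ and $\Delta^2=\sum_\ell a_\ell\Delta_\ell^2$. The norm in question is at most $\sigma(\theta)\Delta$. Since $\sum_\ell a_\ell\le2$, Lemma 2.1 and Jensen's inequality give $\mathbb Ee^{m\Delta^2/4}\le3$. Hence $\Pr[\Delta>\lambda]\le3e^{-L}$. ∎

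**Putting it together.**

**Lemma 5.3.** *Fix $\theta_0$ and $r\ge\lambda$ independently of the sample. With probability at least $1-3\zeta/4$, both of the following hold:*

1. *$\hat\rho(\theta_0)\le\rho(\theta_0)+\lambda(1+\sigma(\theta_0))$.*
2. *Every $\theta$ with $J(\theta)\le r$ has $\rho(\theta)\le r+c_2\lambda$.*

*Proof.* Since $B_D\in[0,1]$, Lemma 2.1 gives $|\hat B(\theta_0)^{1/2}-\bar B(\theta_0)^{1/2}|\le\lambda$, except with probability $2e^{-4L}\le\zeta/4$. Assume this event, the event of Lemma 5.2, and the event of Lemma 5.1 with $\eta=\lambda/r$.

The first claim is the triangle inequality for the vectors $(\hat B^{1/2},\hat N)$ and $(\bar B^{1/2},\bar N)$. For the second, the triangle inequality gives $(\hat B+\|\bar N\|^2)^{1/2}\le J(\theta)\le r$ at $\theta$. Therefore
$$R(\theta)\le(1+\eta)r^2+c_1\lambda^2/\eta=r^2+(1+c_1)\lambda r.$$
Take $c_2=(1+c_1)/2$. ∎

**Theorem 5.4** (Main theorem). *For all $d,m\ge1$, all $\varepsilon,\tau_0,\dots,\tau_d>0$, and arbitrary independent slices, with probability at least $1-\zeta$ the output of Algorithm 1 satisfies*
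$$\rho(\hat\theta)\le\inf_\theta\Big\{\rho(\theta)+\big(c+4\sigma(\theta)\big)\sqrt{\frac{\ln(12/\zeta)}m}\Big\}.$$

*Proof.* Choose $\theta_0$ within $\lambda$ of the infimum of $\rho+2\lambda\sigma$. Apply Lemma 5.3 with $r=\rho(\theta_0)+2\lambda\sigma(\theta_0)+3\lambda$. Theorem 4.1 and the first claim give $J(\hat\theta)\le J(\theta_0)+2\lambda\le r$. The second claim then gives $\rho(\hat\theta)\le\inf(\rho+2\lambda\sigma)+(4+c_2)\lambda$. ∎

The penalty can be dropped once the sample is large enough to estimate the weights.

**Theorem 5.5.** *Suppose that $m\ge4\kappa\ln(8(d+1)/\zeta)$. With probability at least $1-\zeta$, every minimizer $\hat\theta$ of $\hat R$ satisfies*
$$\rho(\hat\theta)\le\rho^*+c\,(1+\rho^*)\sqrt{\frac{\kappa\ln(12/\zeta)}m}.$$

*Proof.* By Lemma 2.1 and a union bound, all $\Delta_\ell\le1/(2\sqrt\kappa)$ with probability at least $1-\zeta/4$. In that case all $\hat w_\ell\ge1/(4\kappa)$.

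Let $H=\sqrt\kappa(1+\rho^*)\ge1$. Observation 3.1 gives $\sigma(\theta^*)\le H$. The assumption on $m$ gives $\lambda\sqrt\kappa\le1$. Apply Lemma 5.3 with $\theta_0=\theta^*$ and $r=\rho^*+8\lambda H$. Its first claim yields
$$\hat\rho(\hat\theta)\le\hat\rho(\theta^*)\le\rho^*+2\lambda H\le3(1+\rho^*).$$
The empirical case of Observation 3.1 now gives $\sigma(\hat\theta)\le6H$. Hence $J(\hat\theta)\le r$, and the second claim finishes the proof. ∎

### 5.2 A Single Query

Let $d=1$ and $\alpha_1=1$, and fix any count limit $C$. We parametrize the threshold by its noise level $s=\sigma_1$, which is proportional to $t_1$. Write $b_s$ for the relative bias and $w$ for $w_1$. Define
$$F_D(s)=b_s(D)^2+s^2w(D),\qquad F=\bar{\mathbb E}F_D,\qquad\hat F=\hat{\mathbb E}F_D.$$
Then $R=F/2$ plus a constant. With one conversion per impression and $C=1$, the function $F$ is exactly the expected loss in [1, Section 6]. Let $s^*$ minimize $F$.

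**Theorem 5.6.** *Let $\mu=32\ln(2/\zeta)/m$. For arbitrary independent slices, each of the following holds with probability at least $1-\zeta$.*

*(a) If $\mu\le\bar w$, the minimizer $\hat s$ of $\hat F$ satisfies $F(\hat s)-F(s^*)\le\mu(1+(s^*)^2)\le2\mu/\bar w$.*

*(b) For every $m$, the minimizer $\hat s$ of $\hat F(s)+2\mu s^2$ satisfies $F(\hat s)\le\min_s\{F(s)+\mu(1+4s^2)\}$.*

*Proof.* Let $\nu=0$ in (a) and $\nu=2\mu$ in (b). In both cases $\bar w+\nu\ge\mu$. Put $G(s)=F(s)+\nu s^2$ and $\hat G(s)=\hat F(s)+\nu s^2$. Let $s_0$ minimize $G$, and let $X(s)=G(s)-G(s_0)$.

For $s\ge0$, define $Q(s)=\bar{\mathbb E}(b_s-b_{s_0})^2+(\bar w+\nu)(s-s_0)^2$. The bias is nonnegative and convex in $s$. So, for $\delta\in(0,1)$,
$$G(s_0)\le G((1-\delta)s_0+\delta s)\le(1-\delta)G(s_0)+\delta G(s)-\delta(1-\delta)Q(s).$$
Rearranging and letting $\delta\to0$ gives
$$Q(s)\le X(s).\tag{4}$$

Let $H=1+s_0^2$. By strict convexity, at most two points $s$ satisfy $X(s)=\mu H$. Fix one of them. By (4), $|s-s_0|\le\sqrt H$, and hence $s+s_0\le3\sqrt H$. The function
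$$f=F_D(s)-F_D(s_0)=(b_s-b_{s_0})(b_s+b_{s_0})+w(s-s_0)(s+s_0)$$
therefore satisfies $|f|\le4H$. Cauchy–Schwarz and (4) give $\bar{\mathbb E}f^2\le(4+9H)Q(s)\le13\mu H^2$. By Lemma 2.2,
$$\Pr[\hat G(s)\le\hat G(s_0)]=\Pr[\hat{\mathbb E}f\le\bar{\mathbb E}f-\mu H]\le e^{-m\mu/32}=\zeta/2.$$
If $X(\hat s)>\mu H$, then one of these points lies between $s_0$ and $\hat s$, and convexity forces $\hat G(s)\le\hat G(s_0)$ there. So $X(\hat s)\le\mu(1+s_0^2)$ with probability at least $1-\zeta$.

In (a), we have $s_0=s^*$ and $(s^*)^2\bar w\le F(0)\le1$, which proves the claim. In (b), for any $s$, inequality (4) gives
$$\mu s_0^2\le2\mu s^2+2\mu(s-s_0)^2\le2\mu s^2+X(s).$$
Hence $F(\hat s)\le G(\hat s)\le G(s_0)+\mu+2\mu s^2+X(s)=F(s)+\mu(1+4s^2)$. ∎

Part (a) contains the theorem of [1], for the same estimator and without its assumptions. By (1), ERM has excess loss at most $\gamma\le1$, with probability $1-\zeta$, as soon as
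$$m\ge\frac{64}\gamma\Big(1+\frac{\bar{\mathbb E}V_1}{\tau_1}\Big)^2\ln\frac2\zeta.$$
The regularizer in (b) amounts to adding $64\ln(2/\zeta)$ empty slices to the historical data.

### 5.3 The $\ell_1$ Version of the Encoder

The second encoder of [1, Algorithm 6] has thresholds $t\in(0,\infty)^d$ and no budget fractions. It multiplies all the values of a record by
$$\psi_z(t)=\min\Big\{1,\Big(\sum_kq_k(z)/t_k\Big)^{-1}\Big\}.$$
Fix $C$, undo the scaling at reconstruction, and again neglect rounding. The loss is then that of Section 3.2 with two changes. For $\ell\ge1$, the term $\min\{q_\ell(z),t_\ell\}$ becomes $q_\ell(z)\psi_z(t)$, and $\sigma_\ell=\sqrt2Ct_\ell/(\varepsilon\tau_\ell)$. We use $s=(\sigma_1,\dots,\sigma_d)$ as the parameter.

We need the following result of Mehta [16, Theorem 1]. Suppose that a loss is $\eta$-exp-concave and $\Lambda$-Lipschitz, with values in $[0,M]$, on a convex subset of $\mathbb R^d$ of diameter at most $\Omega$. From $m\ge5$ i.i.d. samples, with probability $1-\zeta$, ERM has excess risk at most
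$$\frac{8\max\{M,1/\eta\}\big(d\ln(16\Lambda\Omega m)+\ln(1/\zeta)\big)+1}m.$$

**Theorem 5.7.** *For the $\ell_1$ encoder, $R_D$ is jointly convex in $s$. For $S\ge1$ and $m\ge5$ i.i.d. slices, with probability at least $1-\zeta$, ERM over $[1/m,S]^d$ satisfies*
$$R(\hat s)\le\inf_{s\in(0,S]^d}R(s)+c\,S^2\,\frac{d\ln(mdS)+\ln(1/\zeta)}m.$$

*Proof.* Restrict to the coordinates with $q_k>0$; if there are none, then $\psi_z=1$. By Cauchy–Schwarz,
$$\Big(\sum_kq_k/t_k\Big)^{-1}=\min\Big\{\sum_kt_ky_k^2/q_k:\sum_ky_k=1\Big\}.$$
This is a minimum of linear functions of $t$, so $\psi_z$ is concave. Each $b_\ell$ is therefore convex and nonnegative.

Omit the count terms, which do not depend on $s$, and call the remaining loss $f_D$. Then $\sqrt{f_D}$ is a Euclidean norm of nonnegative convex functions, so it is convex, and so is $f_D$. On the box, $f_D\le2S^2$. The map $y\mapsto e^{-y^2/(4S^2)}$ is concave and decreasing on $[0,\sqrt2S]$, so $f_D$ is $1/(4S^2)$-exp-concave.

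The function $\psi_z$ is nondecreasing, and $\psi_z(\beta t)\ge\beta\psi_z(t)$ for $\beta\in(0,1]$. On the box, this gives $|b_\ell(s)-b_\ell(s')|\le m\|s-s'\|_\infty$. Hence $f_D$ is $2(m+S)$-Lipschitz, and Mehta's theorem applies with $\Omega=S\sqrt d$. Finally, raising the coordinates below $1/m$ to $1/m$ increases no bias and costs at most $1/m^2$. ∎

## 6 Lower Bounds

We assume that $\varepsilon\tau_0\ge\sqrt2$, so that $\sigma_0\le1$ when $C=1$. The experiments of [1] have $\varepsilon\tau_0\ge5$.

**Theorem 6.1.** *Let $d,m\ge1$, $S\ge1$ and $\zeta<1/16$, and put $\gamma=\min\{1,S\sqrt{\ln(1/\zeta)/m}\}$. For every possibly randomized rule that maps $m$ i.i.d. slices to parameters $\hat\theta$, there is a slice distribution with the following properties. It has one conversion per impression, $\kappa\le8S^2$, and an optimum with $\sigma(\theta^*)\le S$. With probability greater than $\zeta$:*

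*(a) if $d=1$, then $R(\hat\theta)-R(\theta^*)\ge\gamma^2/1600$;*

*(b) if $d\ge2$, then $R(\hat\theta)-R(\theta^*)\ge\gamma/128$ and $\rho(\hat\theta)-\rho^*\ge\gamma/400$.*

*The distribution in (a) belongs to the data model of [1], and its support does not depend on $m$.*

*Proof.* Set
$$p=\frac1{4S^2},\qquad p'=(1+\gamma)p,\qquad k=\max\{1,\lfloor d/2\rfloor\},\qquad n=\lceil2k/\varepsilon\rceil,$$
$$\omega=\frac2{(n\varepsilon)^2}\le\frac1{2k^2},\qquad Q=\frac{1-p}p\Big(\frac1{k^2}-\omega\Big),\qquad M_\ell=\varepsilon\tau_\ell\sqrt{Q/2}.$$
Every nonempty slice will have $n$ records, all of rank one. We may thus assume $C=1$, since a larger count limit only adds noise. The count terms are then constant.

Query $\ell$ is *on* in a slice if the slice has $n$ records of value $M_\ell$, and *off* if $V_\ell=0$. Put $y=t_\ell/M_\ell$, so that $\sigma_\ell^2=Qy^2/\alpha_\ell^2$. When the query is off, $b_\ell=0$ and $w_\ell=1$. When it is on, $(V_\ell/\tau_\ell)^2=Q/\omega\ge1$, so $b_\ell=(1-y)_+$ and $w_\ell=\omega/Q$.

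A query that is off with probability $x$, and on otherwise, therefore contributes to $(d+1)R$ the amount
$$(1-x)\Big[(1-y)_+^2+\frac{A_xy^2}{\alpha_\ell^2}\Big],\qquad A_x=\frac{Qx}{1-x}+\omega.\tag{5}$$
The bracket is minimized at $y=\alpha_\ell^2/(\alpha_\ell^2+A_x)$, where it equals $1-\alpha_\ell^2/(\alpha_\ell^2+A_x)$. Our choices give
$$A_p=1/k^2,\qquad A_{p'}\ge(1+\gamma/2)/k^2,\qquad Qk^2/4\le S^2.$$

In each case we construct two slice distributions with divergence at most $\gamma^2/(2S^2)$. The two laws of the sample then have divergence at most $\frac12\ln(1/\zeta)$. By Lemma 2.4, any test between them errs, under one of the two, with probability at least $\sqrt\zeta/4>\zeta$. Both distributions give the empty slice probability at least $p/2$, so $\kappa\le8S^2$.

**One query.** We may assume $\alpha_1=1$. Let the slice be empty with probability $x\in\{p,p'\}$, and let the query be on otherwise. The divergence is at most $(p'-p)^2/(p(1-p))\le\gamma^2/(3S^2)$.

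The minimizers of (5) are $y_p=1/2$ and $y_{p'}\le1/(2+\gamma/2)$. They are at least $\gamma/10$ apart, and both have $\sigma_1^2\le Q/4\le S^2$. Since $x\le1/2$ and $A_x\ge1$, expression (5) exceeds its minimum by at least $(y-y_x)^2/2$.

Consider the test that picks the minimizer closer to the learner's $y$. When it errs, $|y-y_x|\ge\gamma/20$. The excess in $R$ is then at least $\frac14(\gamma/20)^2=\gamma^2/1600$.

**Two or more queries.** Form two groups of $k$ queries. If $d$ is odd, make the remaining query identically zero. Call one group *good* and the other *bad*; the two distributions differ in which is which. The slice is:

- empty, with probability $p/2$;
- off on the good group and on for the bad group, with probability $p/2$;
- off on the bad group and on for the good group, with probability $p/2+\gamma p$;
- on for both groups, otherwise.

The divergence is $\gamma p\ln(1+2\gamma)\le\gamma^2/(2S^2)$. Good queries are off with probability $p$, and bad queries with probability $p'$.

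Define the *gain* of a query as $1-x$ minus (5), which is its improvement over $t_\ell=0$. The gain is at most
$$(1-x)\frac{\alpha_\ell^2}{\alpha_\ell^2+A_x}\le(1-x)\frac{\alpha_\ell}{2\sqrt{A_x}}.$$
Let $h$ be the total budget given to the good group. Since $(1+\gamma/2)^{-1/2}\le1-\gamma/6$ for $\gamma\in[0,1]$, the total gain is at most
$$\frac{(1-p)k}2\Big(1-\frac{(1-h)\gamma}6\Big).$$
Giving each good query $\alpha_\ell=1/k$ and $y=1/2$, and dropping all the others, attains the gain $(1-p)k/2$. This choice is therefore optimal, and its good queries have $\sigma_\ell^2=Qk^2/4\le S^2$.

Consider the test that declares the first group good if it receives more than half of the budget. When it errs, $h\le1/2$. Since $k/(d+1)\ge1/4$, the excess in $R$ is then at least
$$\frac1{d+1}\cdot\frac34\cdot\frac k2\cdot\frac\gamma{12}\ge\frac\gamma{128}.$$
Finally, $R(\theta^*)\le2$, so the excess in $\rho$ is at least $\sqrt{2+\gamma/128}-\sqrt2\ge\gamma/400$. ∎

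The choice $C=1$, $t_1=\dots=t_d=0$ always has $R\le2$. Together with Theorems 5.4 and 5.6, this determines the minimax rates at confidence $1-\zeta$, over distributions that have an optimum with $\sigma(\theta^*)\le S$:

| Setting | Quantity | Minimax rate |
|---|---|---|
| $d=1$, one conversion per impression | excess squared RMSRE | $\Theta(\min\{1,\ S^2\ln(1/\zeta)/m\})$ |
| any $d\ge2$, any number of conversions | excess RMSRE | $\Theta(\min\{1,\ S\sqrt{\ln(1/\zeta)/m}\})$ |

Letting $S\to\infty$ shows that no rate holds uniformly over all distributions. Some quantity such as $\sigma$ or $\kappa$ has to appear.

**Plain ERM needs a condition on $m$.** Let $d=C=1$. Let a slice be empty with probability $1/(m+1)$, and otherwise let it hold one record of value $M\ge\tau_1$. Formula (5) applies with $\omega=2/\varepsilon^2$ and $Q=2M^2/(\varepsilon\tau_1)^2$. It gives $(s^*)^2\le m^2/Q$, which tends to $0$ as $M\to\infty$.

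With probability at least $1/e$, the sample contains no empty slice. ERM then picks $t_1=M/(1+2/\varepsilon^2)$, whose risk tends to infinity with $M$. Hence ERM does not satisfy the guarantee of Theorem 5.4 or of Theorem 5.6(b).

## 7 Related Work

The closest work is that of Aksu et al. [1], from which we take the model, the encoders and the objective. We know of no earlier rate for their procedure, and of no generalization bound that covers its budget fractions or count limit. Dawson et al. [5] allocate the ARA budget across the levels of a hierarchy. Amin et al. [2], Liu et al. [15], and Joseph and Kulesza [9] study the choice of a single contribution or clipping bound for the dataset being queried, under additive error.

Tuning from sampled instances is the subject of data-driven algorithm design [7, 17]. Its pseudo-dimension bounds apply to bounded losses and grow with the number of parameters. Our problem has an unbounded loss and $2d+1$ parameters, and Theorem 5.4 pays for neither.

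Fast rates for bounded exp-concave losses are known [11, 16, 19]. Once exp-concavity is observed, such results give a rate of about $1/m$ for one query on a bounded range of thresholds. Theorem 5.6 needs no range, adapts to the optimal noise level, and comes with a matching lower bound. Theorem 5.7 is a direct application of [16], and its new ingredient is the convexity of the $\ell_1$ objective. Inequality (4), and the principle that non-convexity slows learning, are classical for squared loss [13].

Lemma 5.1 is an optimistic rate in the sense of [3, 20]. Its symmetrization step follows the offset Rademacher method of Liang et al. [14], applied to exponential moments as in Kanade et al. [10]. The covering by two monotone families and the averaging over queries are what remove the dependence on the count limit and on $d$.

## 8 Conclusion and Future Directions

We determined, up to constants, the amount of historical data needed to tune ARA summary reports. It is governed by the noise level of the best parameters, and a polynomial-time algorithm attains it for any number of queries.

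Several questions remain. Our results are theoretical and, like the theorem of [1], concern the objective without integer rounding. We have not shown that the dependence on $d$ in Theorem 5.7 is optimal. For one query with a learned count limit, Theorem 5.4 applies, but we have not determined the optimal rate for the squared error. Finally, it would be useful to obtain similar guarantees when the historical data is itself available only through noisy reports.
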